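# The Cost of Softmax Spectral Attention: An Algorithm for General Graphs and a Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Gauge-invariant spectral transformers use inner products of spectral node embeddings as attention logits. To scale, they replace softmax by linear attention and lose sharp attention patterns. We determine when softmax can be kept. For a low-pass filter with squared response $g$, the cost is governed by one number,
$$\kappa(g)=\sup_{0<\lambda\le\mu}\frac{\lambda\,g(\lambda)}{\mu\,g(\mu)}.$$
Take any connected $N$-node graph with polynomially bounded weights, and let $B\ge1$ bound the product of query and key norms. After nearly linear preprocessing, a randomized algorithm recovers all softmax weights within a factor $e^{\pm\varepsilon}$ from $r=\widetilde{\mathcal O}(\kappa B^2/\varepsilon^2)$ products with the logit matrix. It applies them in time $\widetilde{\mathcal O}(Nr)$ per value channel. The keys must be the spectral embeddings, but the queries may be learned. Laplacian eigenmaps have $\kappa=1$, so their softmax self-attention takes nearly linear time whenever $B/\varepsilon$ is polylogarithmic.

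Under the Orthogonal Vectors hypothesis, the dependence on $\kappa$ is optimal for each filter separately. For polynomially bounded, efficiently applicable low-pass filters with $\kappa=N^{\gamma+o(1)}$, constant-accuracy self-attention on sparse weighted graphs with polylogarithmic logits has time exponent exactly $1+\min(\gamma,1)$.

## 1 Introduction

Transformers see the structure of a graph through positional encodings, which are often built from Laplacian eigenvectors [2]. Eigenvectors are defined only up to a choice of basis, or gauge. The GIST architecture of Rigotti, Thumiger and Frick [1] avoids this ambiguity by using inner products $\langle\phi_i,\phi_j\rangle$ of filtered spectral embeddings as logits. It estimates them from a few applications of the filter to random vectors.

**Two obstacles to sharp spectral attention.** GIST is derived from softmax attention but runs linear attention, with a local branch added to compensate for the lost sharpness. Two obstacles suggest that this compromise is forced.

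The first is a *rank obstacle*. On the complete graph, spectral logits of size $2\ln N$ make the softmax matrix nearly the identity. Every matrix within $1/2$ of it in maximum row-sum norm is invertible, so linear attention needs $N$ features to imitate it.

The second is a *hardness obstacle*. For general queries and keys, softmax attention with logits of order $\log N$ needs time $N^{2-o(1)}$ under the Strong Exponential Time Hypothesis (SETH) [3]. This is also the logit size at which one key can first outweigh all the others.

Spectral embeddings are not general vectors, however: all $N^2$ logits are determined by the graph and the filter. We ask for which filters this structure makes softmax affordable.

**Main contributions.** The answer depends on whether the filter decays faster than that of Laplacian eigenmaps between some two frequencies, which is what $\kappa$ measures. For low-pass filters on connected graphs with polynomially bounded weights, we prove the following.

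1. **One node order serves all queries** (Theorem 4.1). Along an order computable in nearly linear time, every row of logits is within $\varepsilon$ of a step function with $\widetilde{\mathcal O}(\kappa B^2/\varepsilon^2)$ steps. Here $B$ bounds the product of query and key norms. No assumption on dimension, degrees or expansion is needed.
2. **The steps can be read from a random spectral embedding** of dimension $\widetilde{\mathcal O}(\kappa B^2/\varepsilon^2)$ (Theorem 4.2). For eigenmap self-attention with $m$ edges and $d$ value channels, this gives softmax in time $\widetilde{\mathcal O}((m+Nd)B^2/\varepsilon^2)$.
3. **The factor $\kappa$ is necessary**, up to the quadratic cost of the direct method, under the Orthogonal Vectors hypothesis and mild boundedness and computability conditions on the filter (Theorem 4.4). For $g(\lambda)=\lambda^{-s}$ with polylogarithmic logits, the time exponent jumps from $1$ to $2$ as $s$ passes the eigenmap value $1$.

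## 2 Related works

**Spectral attention on graphs.** Transformers with spectral pair features, such as resistance distances [4] or eigenspace projections [5], are expressive but process all node pairs. Scalable designs change the attention rule, for instance by sparsifying it [6] or by masking linear attention with a matrix that admits fast multiplication [7]. We approximate the entrywise exponential of the spectral kernel itself.

**Complexity of attention.** Keles et al. [8] proved quadratic lower bounds under SETH. In dimension $\mathcal O(\log N)$, Alman and Song [3] gave an almost linear algorithm for logits $o(\log N)$ and proved hardness for logits $\Theta(\log N)$. Haverbeck et al. [9] extended hardness to coarse approximation. These lower bounds choose queries and keys freely, whereas ours must realize them as embeddings for a prescribed filter. Its incidence graph resembles the one used for graph diameter in [10].

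**Compressing Green's functions.** Spielman and Srivastava [11] estimate any one resistance from an embedding built with $\widetilde{\mathcal O}(\varepsilon^{-2})$ Laplacian solves. Summing over all pairs in this way still takes quadratic time. Hierarchical matrices [12] and their recovery from matrix-vector products [13] achieve much higher accuracy than we do, but for elliptic operators in fixed dimension.

**Trees and orderings.** Small effective resistances yield spectrally thin spanning trees [14, 15]. Random spanning trees have been used to linearize graphs [16] and to build wavelets [17] for signals with small cuts. Spanning trees can be deep, which lets small increments of a real-valued signal accumulate. We obtain logarithmic depth by allowing tree edges outside the graph, with a martingale argument in the style of [18]. Reducing range sums to a few intervals of one order goes back to Welzl [19].

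**Positioning.** We also borrow a network form of the extension technique for functions of the Laplacian [20], and CountSketch with bit tests [21, 22]. To our knowledge, the ordering theorem, the resulting softmax algorithm and the classification of filters are new.

## 3 Approach

### 3.1 Preliminaries

**Conventions.** A positive number is *polynomially bounded* if it lies in $[N^{-c},N^c]$ for a fixed $c$. Constants may depend on $c$, and $\widetilde{\mathcal O}$ hides powers of $\log N$. High probability means $1-N^{-C}$ for any prescribed $C$. Running times count arithmetic operations.

**Graphs and spectral embeddings.** Let $G$ be a connected graph with node set $V$, $N$ nodes, $m$ edges and Laplacian $L$. Edges have polynomially bounded conductances, and nodes have polynomially bounded masses $M=\mathrm{diag}(M_i)$. Let
$$L\psi_l=\lambda_lM\psi_l,\qquad \psi_l^\top M\psi_{l'}=\delta_{ll'},\qquad 0=\lambda_1<\lambda_2\le\dots\le\lambda_N .$$
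The nonzero eigenvalues are then polynomially bounded. Unit masses give the combinatorial Laplacian, and cell volumes give mesh Laplacians. Degrees give the normalized Laplacian, where self-loops count toward degrees but do not affect $L$.

A *low-pass filter* is a nonincreasing function $g:(0,\infty)\to[0,\infty)$, possibly depending on $N$, that can be evaluated in polylogarithmic time. It corresponds to $f^2$ in [1]. The embeddings and their kernel are
$$\phi_i=\big(\sqrt{g(\lambda_l)}\,\psi_l(i)\big)_{l\ge2},\qquad K_{ij}=\langle\phi_i,\phi_j\rangle,\qquad \rho=\max_j\|\phi_j\| .$$
The kernel $K$ is independent of the eigenbasis. Laplacian eigenmaps are the case $g(\lambda)=1/\lambda$.

We call $\kappa=\kappa(g)\ge1$ the *excess decay* of $g$, and set $\kappa=\infty$ if $g$ has a zero. Before computing $\kappa$, one may freeze $g$ outside any interval containing the nonzero spectrum.

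**Softmax spectral attention.** The keys are the $\phi_j$. The queries are $q_i=\sum_jA_{ij}\phi_j$ for some matrix $A$, so the logit matrix is $S=AK$. Self-attention at inverse temperature $\beta$ is the case $A=\beta I$. The gauge-equivariant block of [1] supplies a learned low-rank $A$. Given values $v_j\in\mathbb R^d$ and key weights $\omega_j>0$, such as quadrature weights, we want
$$o_i=\sum_j\alpha_{ij}v_j,\qquad \alpha_{ij}=\frac{\omega_je^{S_{ij}}}{\sum_{j'}\omega_{j'}e^{S_{ij'}}}.$$
We are given $\kappa$ and a number $B\ge\max(1,\rho\max_i\|q_i\|)$. For self-attention, $\rho\max_i\|q_i\|$ is the largest logit.

### 3.2 Our approach: attention over intervals

**A shallow tree.** We arrange the nodes in a tree of logarithmic depth. For every query, the logit differences across tree edges have squared sum $\widetilde{\mathcal O}(\kappa B^2)$, so few of them are large. Because root paths are short, the small differences can be dropped. Each large difference shifts the logits on one subtree, which is an interval in depth-first order.

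**A decodable embedding.** As in GIST, we apply a filter to a random matrix $R$. We choose $R$ so that row $i$ of $SR=A(KR)$ is a sparse-recovery sketch of the differences for query $i$. Each node decodes its large differences from its own row.

**Softmax by interval sums.** Once a row of logits is a step function, its exponential is a step function with the same steps. Attention then reduces to interval sums of the values. The intervals vary with the query, so the resulting attention matrix can have full rank. No eigenvector is ever computed.

## 4 Results

All proofs are in Appendix A.

### 4.1 Theoretical guarantees on general graphs

In this subsection $G$ is as in Section 3.1, and $g$ is a low-pass filter with $\kappa<\infty$.

**Theorem 4.1 (One order for all queries).** *In time $\widetilde{\mathcal O}(m)$ one can compute an order $\prec$ on $V$ such that, with high probability,*
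$$\sum_{a=1}^{n}\langle q,\phi_{x_a}-\phi_{x_{a-1}}\rangle^2\le C\kappa\,\rho^2\|q\|^2\log^3N$$
*simultaneously for all vectors $q$ and all sequences $x_0\prec\dots\prec x_n$.*

To obtain a step function, scan the order and start a new step whenever the logit has moved by more than $\varepsilon$ from its value at the start of the current step. By the theorem this happens $\mathcal O(\kappa B^2\varepsilon^{-2}\log^3N)$ times. The next result finds such a representation without scanning any row.

**Theorem 4.2 (Softmax from a random embedding).** *Let $\varepsilon\in[1/N,1]$. Suppose a product of $S$ with a vector can be computed to any prescribed inverse-polynomial accuracy in time $\mathsf T$. There is a randomized algorithm that uses*
$$r=\mathcal O(\kappa B^2\varepsilon^{-2}\log^7N)$$
*nonadaptive products and total time $\widetilde{\mathcal O}(m+r\mathsf T+Nrd)$. With high probability, it returns $\hat o_i=\sum_j\hat\alpha_{ij}v_j$ for all $i$, where $\hat\alpha$ is row-stochastic and*
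$$e^{-\varepsilon}\alpha_{ij}\le\hat\alpha_{ij}\le e^{\varepsilon}\alpha_{ij}\qquad\text{for all }i,j.$$

For eigenmap self-attention, a product is one Laplacian solve with rank-one corrections, so $\mathsf T=\widetilde{\mathcal O}(m)$ [23]. The total time is $\widetilde{\mathcal O}((m+Nd)B^2/\varepsilon^2)$.

The eigenmaps of [1] are $\sqrt{M_i}\,\phi_i$ with $M$ the degrees, and that paper also considers feature-dependent rescalings. The next corollary covers this normalization and positive rescalings.

**Corollary 4.3 (Rescaled embeddings).** *Let $s_i>0$ be polynomially bounded, with $s_i^2K_{ii}\le B$ for all $i$. The guarantee of Theorem 4.2 holds for the logits $s_is_jK_{ij}$, using products with $K$, at a cost larger by a factor $\widetilde{\mathcal O}(B/\varepsilon)$.*

### 4.2 A matching lower bound for each filter

The *Orthogonal Vectors hypothesis* (OVH) concerns two sets of at most $\nu$ vectors in $\{0,1\}^\ell$, with $\ell=\lceil\log^2\nu\rceil$. It states that, for every $\xi>0$, no randomized algorithm decides in time $\mathcal O(\nu^{2-\xi})$ whether some vector of the first set is orthogonal to some vector of the second. We assume it in the model in which running time is measured. On the word RAM it follows from randomized SETH [24].

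The lower bound needs neither learned queries nor key weights. Let $\mathrm{Att}(g)$ be the following problem.

- **Input:** a graph as in Section 3.1 with $m\le N\log^3N$, a polynomially bounded $\beta$ with $\beta\max_iK_{ii}\le\log^6N$, and values $v\in[0,1]^N$.
- **Output:** every entry of $\mathrm{softmax}(\beta K)\,v$ within $1/5$, with probability at least $2/3$.

Its *exponent* is the infimum of the $a$ for which it can be solved in time $\mathcal O(N^a)$ for each fixed polynomial bound on the input.

**Theorem 4.4 (Excess decay forces cost).** *Assume OVH and fix $\gamma\in(0,1]$. Let $g$ be a low-pass filter. Suppose one can compute in polylogarithmic time frequencies $\lambda_*\le\mu$ with*
$$\lambda_*g(\lambda_*)\ge N^{\gamma-o(1)}\,\mu g(\mu),$$
*where $\lambda_*$, $\mu$, $g(\lambda_*)$ and $g(\lambda_*/N)$ are polynomially bounded. Then $\mathrm{Att}(g)$ has exponent at least $1+\gamma$. If $\mu\le1$, this holds already for normalized Laplacians of graphs with self-loops.*

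The reduction represents coordinates by heavy nodes that vibrate at a low frequency, and vectors by light nodes that vibrate at frequency $\mu$. A heavy node can carry about $\kappa$ light nodes before their own vibrations drown its signal.

**Corollary 4.5 (Classification).** *Let $g$ be a low-pass filter with polynomially bounded values, constant on $(0,N^{-c}]$ and on $[N^c,\infty)$. Suppose products with $K$ take time $m^{1+o(1)}$ at inverse-polynomial accuracy, and $\kappa(g)=N^{\gamma+o(1)}$. Under OVH, the exponent of $\mathrm{Att}(g)$ is exactly $1+\min(\gamma,1)$.*

**Table 1.** Exponents under OVH for normalized Laplacians of weighted graphs with self-loops.

| Embedding | $g(\lambda)$ | $\kappa$ on $(0,2]$ | Exponent |
|---|---|---|---|
| Eigenmaps and fractional variants | $\lambda^{-s}$, $0<s\le1$ | $1$ | $1$ |
| Smoother powers, e.g. biharmonic | $\lambda^{-s}$, $s>1$ | $\infty$ | $2$ |
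| PageRank | $(\lambda+N^{-\gamma})^{-2}$, $0<\gamma\le1$ | $\Theta(N^\gamma)$ | $1+\gamma$ |
| Heat kernel at time $\ln N$ | $N^{-\lambda}$ | $\ge N^{1-o(1)}$ | $2$ |

## 5 Conclusions

Linear attention is not needed to make eigenmap self-attention scale. With polylogarithmic logits and fixed accuracy, softmax takes nearly linear time on every connected graph with polynomially bounded weights. Other low-pass filters are equally gauge-invariant, but under OVH and the conditions of Corollary 4.5 their worst-case cost is larger by $\min(\kappa,N)$, up to subpolynomial factors.

**Limitations and future work.** The results are asymptotic, the logarithmic factors are large, and we report no experiments. Keys may be rescaled but not mixed across nodes. The lower bound uses widely varying weights and the mass-orthonormal embedding of Section 3.1, so it does not exclude faster algorithms on regular meshes. We leave open non-monotone filters, including the FastRP polynomial used in [1], and the best dependence on $B$ for plain self-attention.

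## Appendix A. Proofs

Stages 1–3 prove the upper bounds and Stages 4–5 prove the lower bound.

On a connected network with conductances $w_{xy}$, the energy of a function $u$ is $\sum_{xy}w_{xy}(u(x)-u(y))^2$. For a node set $U$ and $u\in\mathbb R^U$, let $\mathcal E_U(u)$ be the least energy of an extension of $u$. Then $\mathcal E_U(u)=u^\top Q_Uu$, where $Q_U$ is the Schur complement of the Laplacian onto $U$. The effective resistance between $x,y\in U$ is
$$\Omega(x,y)=(e_x-e_y)^\top Q_U^\dagger(e_x-e_y)=\max_{u\text{ nonconstant}}\frac{(u(x)-u(y))^2}{\mathcal E_U(u)},\tag{1}$$
and does not depend on $U$. We use two published results.

**Schur sparsification** ([25], Theorem 2.2). Given a connected network with $m'$ edges and arbitrary positive conductances, and a node set $U$, one can compute in time $\widetilde{\mathcal O}(m')$ a network on $U$ whose Laplacian $\widetilde Q$ satisfies $\frac12Q_U\preceq\widetilde Q\preceq2Q_U$ with high probability.

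**Matrix Freedman inequality** [26]. Let $\Delta_1,\Delta_2,\dots$ be a finite sequence of symmetric martingale differences of dimension at most $N$. Suppose $\Delta_a\preceq DI$ and $\sum_a\mathbb E_{a-1}\Delta_a^2\preceq\sigma^2I$ almost surely. Then
$$\Pr\Big[\lambda_{\max}\Big(\sum_a\Delta_a\Big)\ge t\Big]\le N\exp\Big(-\frac{t^2/2}{\sigma^2+Dt/3}\Big).$$

Throughout, $h=\lceil\log_2N\rceil$.

### A.1 Stage 1: from a filter to an electrical network

**Lemma A.1.** *If $\kappa<\infty$, one can build in time $\widetilde{\mathcal O}(m)$ a connected network $H$ containing $V$, with $\mathcal O(m\log N)$ edges, in which*
$$\Omega(i,j)\le3\|\phi_i-\phi_j\|^2,\qquad \mathcal E_V\big(j\mapsto\langle q,\phi_j\rangle\big)\le C\kappa\|q\|^2\log N$$
*for all $i,j\in V$ and all $q$.*

*Proof.* Choose $J=\mathcal O(\log N)$ powers of two $t$ so that, for each nonzero eigenvalue $\lambda$, one of them lies in $[\lambda,2\lambda)$. Start from $V$ with no edges. For each $t$, add a copy of $G$ with conductances multiplied by $1/(t\,g(t))$. Join each $i\in V$ to its copy by conductance $M_i/g(t)$.

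Let $u=\sum_la_l\psi_l$ on $V$. Extending it by $\sum_lb_l\psi_l$ on copy $t$ costs energy
$$\frac1{g(t)}\sum_l\Big[(a_l-b_l)^2+\frac{\lambda_l}{t}b_l^2\Big].$$
Minimizing over the $b_l$ in each copy gives
$$\mathcal E_V(u)=\sum_{l\ge2}\theta(\lambda_l)a_l^2,\qquad\theta(\lambda)=\sum_t\frac1{g(t)}\cdot\frac{\lambda}{\lambda+t}.$$

Fix a nonzero eigenvalue $\lambda$. By monotonicity, the term with $t\in[\lambda,2\lambda)$ is at least $1/(3g(\lambda))$, and each term with $t\le\lambda$ is at most $1/g(\lambda)$. Each term with $t>\lambda$ is at most $\lambda/(tg(t))\le\kappa/g(\lambda)$. Hence
$$\tfrac13\le g(\lambda)\theta(\lambda)\le J\kappa .$$

By (1) and the left inequality,
$$\Omega(i,j)=\sum_{l\ge2}\frac{(\psi_l(i)-\psi_l(j))^2}{\theta(\lambda_l)}\le3\|\phi_i-\phi_j\|^2.$$
The function $j\mapsto\langle q,\phi_j\rangle$ has coefficients $a_l=q_l\sqrt{g(\lambda_l)}$. By the right inequality its energy is at most $J\kappa\|q\|^2$. ∎

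### A.2 Stage 2: a shallow thin tree

**Lemma A.2.** *Let $H$ be a connected network with $m'$ edges. Let $U$ be a set of at most $N$ nodes with pairwise resistances at most $D$. In time $\widetilde{\mathcal O}(m')$ one can compute a rooted tree $T$ on $U$, of depth at most $h$, such that with high probability*
$$\sum_{xy\in T}(u(x)-u(y))^2\le CD\log N\cdot\mathcal E_U(u)\qquad\text{for all }u\in\mathbb R^U.$$
*The edges of $T$ need not be edges of $H$.*

*Proof.* Put $U_0=U$. While $|U_t|\ge2$, perform the following round.

1. Sparsify the Schur complement of $H$ onto $U_t$. Denote the resulting Laplacian by $\widetilde Q_t$, its conductances by $w_{xy}$, and its weighted degrees by $w_x$.
2. Independently, each $x\in U_t$ picks a neighbor $y$ with probability $w_{xy}/w_x$.
3. The picked edges leave no node isolated. Two-color a spanning forest of them, and let $U_{t+1}$ consist of a smaller color class from each component. Each discarded node takes a forest neighbor, which is retained, as its parent.

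Every round at least halves the set, so there are at most $h$ rounds. A path to the root uses at most one edge from each round, which bounds the depth. It suffices to prove the inequality with the sum taken over all picks.

We view $Q_{U_t}$ as a form on $\mathbb R^U$. Since it minimizes over more extensions, $Q_{U_t}\preceq Q_U$. Suppose the sparsifier in round $t$ is correct. Applying (1) on $U_t$ to the indicator of $x$ gives $e_x^\top Q_{U_t}e_x\ge1/D$, and so $w_x\ge1/(2D)$. Write $b_x=e_x-e_y$ for the pick of $x$. Conditionally on the past and on this sparsifier,
$$\sum_{x\in U_t}\mathbb E\,b_xb_x^\top=\sum_{xy}w_{xy}\Big(\frac1{w_x}+\frac1{w_y}\Big)(e_x-e_y)(e_x-e_y)^\top\preceq4D\,\widetilde Q_t\preceq8D\,Q_U.$$

Reveal the picks one at a time, stopping before any round whose sparsifier is incorrect. To a pick $b$ associate the matrix $X=Q_U^{\dagger/2}bb^\top Q_U^{\dagger/2}$. By (1), $0\preceq X\preceq DI$. The conditional means of these matrices sum to at most $8Dh\,I$. Since $X^2\preceq DX$, their conditional variances sum to at most $8D^2h\,I$.

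Freedman's inequality therefore gives $\sum X\preceq CD\log N\cdot I$ with high probability. Each $b$ lies in the range of $Q_U$, so $\sum bb^\top\preceq CD\log N\cdot Q_U$. With high probability no sparsifier fails, and this sum includes every pick. ∎

Apply Lemma A.2 to the network of Lemma A.1 and a set $U\subseteq V$. Write $\rho_U=\max_{j\in U}\|\phi_j\|$. We may take $D=12\rho_U^2$, and $\mathcal E_U(u|_U)\le\mathcal E_V(u)$. The resulting tree satisfies
$$\sum_{xy\in T}\langle q,\phi_x-\phi_y\rangle^2\le C_0\,\kappa\,\rho_U^2\|q\|^2\log^2N\qquad\text{for all }q.\tag{2}$$

**Proof of Theorem 4.1.** Take $U=V$, and let $\prec$ be a depth-first preorder of $T$. Every subtree is then an interval. An edge lies on the tree path from $x_{a-1}$ to $x_a$ only if exactly one of these nodes is in the subtree below it. This happens for at most two values of $a$. Each path has at most $2h$ edges. By Cauchy–Schwarz, the sum in the theorem is at most $4h$ times the left side of (2). ∎

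### A.3 Stage 3: decoding the attention rows

The next lemma is standard [21, 22]. We prove it in a form that tolerates inexact products.

**Lemma A.3.** *For every integer $k\ge1$ there is a random $\{0,\pm1\}$ matrix $\Sigma$ with $r=\mathcal O(k\log^3N)$ rows and the following property. Fix a vector $z$ of length at most $N$ with $\|z\|_2^2\le k\eta^2$. With high probability, from any vector within $\eta$ of $\Sigma z$ entrywise, one can compute in time $\widetilde{\mathcal O}(r)$ a vector $\hat z$ with at most $k$ nonzero entries and $\|\hat z-z\|_\infty\le6\eta$.*

*Proof.* Label the coordinates by $h$-bit strings, and perform $\mathcal O(\log N)$ independent repetitions. In each, assign every coordinate an independent random sign and one of $10k(h+1)$ buckets, uniformly and independently. For each bucket record $h+1$ signed sums: the total, and for each bit position the sum over coordinates having that bit equal to $1$.

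Fix a coordinate $e$. In each sum of its bucket, the contribution of the other coordinates has second moment at most $\eta^2/(10(h+1))$. With probability at least $9/10$, all $h+1$ such contributions are at most $\eta$ in absolute value. Call the repetition *good for $e$* in that case. By Hoeffding's inequality and a union bound, with high probability a majority of repetitions are good for each $e$.

In a good repetition, each observed sum is within $2\eta$ of the contribution of $e$. If $|z_e|>4\eta$, the bit sums exceeding $2\eta$ in absolute value therefore spell the label of $e$. Read one candidate label from every bucket in this way, discarding invalid labels.

Estimate each candidate by the median of its sign-corrected bucket totals, which has error at most $2\eta$. Keep the estimates exceeding $4\eta$ in absolute value. Every kept coordinate has $|z_e|>2\eta$, so at most $k$ are kept. Every omitted coordinate has $|z_e|\le6\eta$. ∎

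**Proof of Theorem 4.2.** Let $T$ be the tree in (2) for $U=V$, with root $x_*$. For a function $u$ on $V$, let $\nabla u$ list the differences $u(\text{child})-u(\text{parent})$ over the edges of $T$. Let $z_i=\nabla S_{i\cdot}$, and set
$$\eta=\frac{\varepsilon}{12h},\qquad k=\big\lceil C_0\kappa B^2\eta^{-2}\log^2N\big\rceil .$$
By (2), $\|z_i\|_2^2\le k\eta^2$ for every $i$.

Draw $\Sigma$ independently and put $R=\nabla^\top\Sigma^\top$. This matrix has $r=\mathcal O(\kappa B^2\varepsilon^{-2}\log^7N)$ columns, with integer entries of magnitude at most $N$. Row $i$ of $SR$ is $(\Sigma z_i)^\top$. Compute $SR$ with entrywise error at most $\eta$, and decode every row by Lemma A.3. By a union bound, all rows are decoded correctly with high probability.

Let $\hat S_{ij}$ be the sum of $\hat z_i$ along the path from $x_*$ to $j$. Then
$$|\hat S_{ij}-(S_{ij}-S_{ix_*})|\le6\eta h=\varepsilon/2 .$$
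Softmax ignores the row constant $S_{ix_*}$. Replacing $S$ by $\hat S$ thus changes each numerator and each normalizer by a factor within $e^{\pm\varepsilon/2}$, which proves the bound on $\hat\alpha$.

Row $i$ of $\hat S$ is a combination of at most $k$ indicators of subtrees, each an interval. Sorting their endpoints gives at most $2k+1$ intervals $I$ on which the row has a constant value $\hat S_{iI}$. Therefore
$$\hat o_i=\frac{\sum_Ie^{\hat S_{iI}}\sum_{j\in I}\omega_jv_j}{\sum_Ie^{\hat S_{iI}}\sum_{j\in I}\omega_j}.\tag{3}$$
After computing prefix sums once, this takes time $\widetilde{\mathcal O}(kd)$ per row. ∎

**Proof of Corollary 4.3.** Round each key scale $s_j$ down to a power of $1+\varepsilon/B$. Since $|s_is_jK_{ij}|\le B$, this changes each logit by at most $\varepsilon$. It also divides the keys into $\mathcal O((B/\varepsilon)\log N)$ classes.

In a class $U$ with rounded scale $\sigma$, the logits are $\langle q_i,\phi_j\rangle$ with $q_i=\sigma s_i\phi_i$. Here $\rho_U\le\sqrt B/\sigma$ and $\|q_i\|\le\sigma\sqrt B$, so their product is at most $B$. Repeat the preceding proof with the tree on $U$. One additional product with $K$ gives the logits at the root of this tree, which restores the row constants. Sum the numerators and denominators of (3) over the classes, and rescale $\varepsilon$ by a constant. ∎

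### A.4 Stage 4: realizing a set system as a spectral kernel

Fix $0<\delta\le1/100$, $Z\ge1$, and frequencies $\lambda\le\delta\mu$. Take a family of nonempty sets $F_x\subseteq[p]$, with repetitions allowed, in which each element belongs to at most $\delta Z$ sets. Build a bipartite graph as follows.

- Each $j\in[p]$ is a *hub* of mass $W=Z/\lambda$.
- Each set $F_x$ gives a *light node* $x$ of strength $\sigma_x=1$.
- One further light node $x_\circ$ has $F_{x_\circ}=[p]$ and strength $\sigma_{x_\circ}=pZ$.
- A light node $x$ has mass $\sigma_x/\mu$. It is joined to each hub in $F_x$ by conductance $\sigma_x/|F_x|$.

The graph is connected, and each hub has weighted degree at most $(1+\delta)Z$. For a hub $j$, put $F_j=\{j\}$. For every node $x$, let $\pi_x\in\mathbb R^p$ be the uniform distribution on $F_x$.

**Lemma A.4.** *Let $g$ be low-pass with $g(\lambda)>0$. Suppose $|g(t)/g(\lambda)-1|\le\delta'$ whenever $|t/\lambda-1|\le2\delta$, where $\delta\le\delta'\le1$. Then there is $c_0\in[0,1]$ such that, for all nodes $x,x'$,*
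$$\Big|\frac{W}{g(\lambda)}K_{xx'}-\big(\langle\pi_x,\pi_{x'}\rangle-c_0\big)\Big|\le C\delta'+\frac{Z\mu g(\mu)}{\lambda g(\lambda)}.$$

*Proof.* Functions supported on hubs form a $p$-dimensional space with Rayleigh quotient at most $(1+\delta)\lambda$. Functions vanishing on hubs form a space of codimension $p$ with Rayleigh quotient exactly $\mu$. By Courant–Fischer,
$$\lambda_p\le(1+\delta)\lambda,\qquad\lambda_{p+1}\ge\mu .$$

*High modes.* We have $\sum_l\psi_l(x)^2=1/M_x$, and every mass is at least $1/\mu$. By Cauchy–Schwarz and monotonicity, the modes $l>p$ contribute at most $\mu g(\mu)$ to $|K_{xx'}|$. This accounts for the last term in the bound.

*Low eigenvectors.* For $l\le p$, let $y_l$ be the restriction of $\psi_l$ to the hubs. The eigenvalue equation at a light node $x$ reads
$$\psi_l(x)=\tau_l\langle\pi_x,y_l\rangle,\qquad\tau_l=(1-\lambda_l/\mu)^{-1}\in[1,1+2\delta].\tag{4}$$

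Let $u=\sum_{l\le p}a_l\psi_l$ and $y=\sum_{l\le p}a_l\tau_ly_l$. The vector $y$ is the hub restriction of $\sum_la_l\tau_l\psi_l$, so $W\|y\|^2\le(1+2\delta)^2\|a\|^2$. By (4), Jensen's inequality and the degree bound,
$$\sum_{x\text{ light}}M_xu(x)^2\le\frac1\mu\sum_{x\text{ light}}\sigma_x\sum_j\pi_x(j)y(j)^2\le\frac{(1+\delta)Z}{\mu}\|y\|^2\le2\delta\|a\|^2 .$$
The last step uses $Z/(\mu W)=\lambda/\mu\le\delta$.

Let $Y$ be the $p\times p$ matrix with columns $\sqrt W\,y_l$. Since $u^\top Mu=\|a\|^2$, we have shown that
$$(1-2\delta)I\preceq Y^\top Y\preceq I.\tag{5}$$
As $Y$ is square, the same bounds hold for $YY^\top$.

*Low eigenvalues.* The function $u=\psi_2-\psi_2(x_\circ)\mathbf 1$ lies in the span of $\psi_1$ and $\psi_2$. It vanishes at $x_\circ$ and satisfies $u^\top Mu\ge1$. If $p\ge2$, keeping only the edges at $x_\circ$ and using (5) gives
$$\lambda_2=u^\top Lu\ge Z\sum_{j\in[p]}u(j)^2\ge(1-2\delta)\lambda .$$
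Consequently $g(\lambda_l)=(1+\mathcal O(\delta'))g(\lambda)$ for $2\le l\le p$.

*The kernel.* Put $c_0=W\psi_1^2=W/\operatorname{tr}M$. By (4),
$$c_0+\frac W{g(\lambda)}\sum_{l=2}^pg(\lambda_l)\psi_l(x)\psi_l(x')=\sum_{l=1}^p\big(1+\mathcal O(\delta')\big)(Y^\top\pi_x)_l\,(Y^\top\pi_{x'})_l .$$
This also holds when $x$ or $x'$ is a hub, where the factor $\tau_l$ is absent. Since $\|\pi_x\|,\|\pi_{x'}\|\le1$, Cauchy–Schwarz and (5) show that the right side equals $\langle\pi_x,\pi_{x'}\rangle+\mathcal O(\delta')$. ∎

### A.5 Stage 5: the reduction

**Proof of Theorem 4.4.** Suppose $\mathrm{Att}(g)$ can be solved in time $\mathcal O(N^{1+\gamma-\xi})$ for some $0<\xi<\gamma$. Let $\mathcal A,\mathcal B\subseteq\{0,1\}^\ell$ be an Orthogonal Vectors instance of size $\nu$. We may assume that neither set contains duplicates or the zero vector. Put
$$\gamma'=\gamma-\xi/2,\qquad n=\big\lceil\nu^{2\gamma'/(1+\gamma')}\big\rceil,\qquad N=\big\lceil\ell^2\nu^{2/(1+\gamma')}\big\rceil,\qquad\delta=\log^{-7}N.$$

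*Choosing the frequency.* Divide $[\delta\lambda_*/2,\delta\lambda_*]$ into $\lfloor1/(8\delta)\rfloor$ equal intervals. On this range $g$ lies between $g(\lambda_*)$ and $g(\lambda_*/N)$, so $\ln g$ decreases by $\mathcal O(\log N)$ in total. By evaluating $g$ at the endpoints, find an interval on which $\ln g$ decreases by $\mathcal O(\delta\log N)$. Let $\lambda$ be its midpoint.

That interval contains $[(1-2\delta)\lambda,(1+2\delta)\lambda]$. Hence the hypothesis of Lemma A.4 holds with $\delta'=\mathcal O(\log^{-6}N)$. Moreover,
$$\lambda\le\delta\mu,\qquad\lambda g(\lambda)\ge\tfrac\delta2\lambda_*g(\lambda_*)\ge N^{\gamma-o(1)}\mu g(\mu).$$

*Choosing the sets.* Split $\mathcal A$ and $\mathcal B$ into at most $\lceil\nu/n\rceil$ groups each, of size at most $n$. For each pair of groups, create a block with $2\ell$ new hubs, labeled $(j,0)$ and $(j,1)$ for $j\in[\ell]$. The block contains

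- one set $F_a=\{(j,a_j):j\in[\ell]\}$ for each $a$ in its first group;
- $\ell+1$ copies of $F_b=\{(j,0):b_j=1\}$ for each $b$ in its second group.

Within a block, $F_b\subseteq F_a$ holds exactly when $a$ and $b$ are orthogonal.

The blocks use $\mathcal O(\ell\nu^2/n)=o(N)$ nodes. Add hubs belonging to no block until the graph has exactly $N$ nodes. Each hub lies in at most $(\ell+2)n$ block sets, so we may take $Z=(\ell+2)n/\delta\le N^{\gamma'+o(1)}$. The graph has $\mathcal O(N\log^2N)$ edges and polynomially bounded conductances and masses.

*Reading the answer.* Set $\Lambda=2\ell^2\ln N=\mathcal O(\log^5N)$ and $\beta=\Lambda W/g(\lambda)$. The error in Lemma A.4 is at most $\mathcal O(\log^{-6}N)+N^{-\xi/2+o(1)}$. Thus, uniformly over all nodes,
$$\beta K_{xx'}=\Lambda\big(\langle\pi_x,\pi_{x'}\rangle-c_0\big)+o(1).$$
In particular $\beta\max_xK_{xx}\le\log^6N$ for large $N$. Give value $1$ to all copies of the sets $F_b$, and value $0$ to every other node.

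Consider the row of a node $a$ in some block. We have
$$\langle\pi_a,\pi_x\rangle=\frac1\ell\cdot\frac{|F_a\cap F_x|}{|F_x|}.$$
This equals $1/\ell$ if $F_x\subseteq F_a$. Otherwise it is at most $1/\ell-1/\ell^2$, because $|F_x|\le\ell$ for $x\ne x_\circ$, while $|F_{x_\circ}|\ge2\ell$.

The nodes with $F_x\not\subseteq F_a$ therefore receive total attention $\mathcal O(Ne^{-\Lambda/\ell^2})=o(1)$. The remaining nodes receive equal attention up to a factor $1+o(1)$. They are $a$ itself, its $\ell$ hubs, and the $\ell+1$ copies of each orthogonal $b$ in the block. So the output at $a$ is at least $1/2-o(1)$ if such a $b$ exists, and is $o(1)$ otherwise.

Accuracy $1/5$ separates these cases, and every pair $(a,b)$ occurs in some block. The instance is built in time $\widetilde{\mathcal O}(N)$. We have therefore solved Orthogonal Vectors in time
$$\nu^{\,2(1+\gamma-\xi)/(1+\gamma-\xi/2)+o(1)},$$
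which contradicts OVH.

If $\mu\le1$, every mass is at least the weighted degree of its node. Adding self-loops makes the two equal without changing $L$. ∎

**Proof of Corollary 4.5.** Theorem 4.2 with $\varepsilon=1/10$ gives time $N^{1+\gamma+o(1)}$. Computing all columns of $K$ gives time $N^{2+o(1)}$. This proves the upper bound.

For $\gamma=0$, the lower bound is the size of the output. Let $\gamma>0$. Because $g$ is constant on each side of $[N^{-c},N^c]$, the supremum defining $\kappa$ may be restricted to that interval. Rounding $\lambda$ down and $\mu$ up to powers of two reduces the ratio by a factor of at most $4$. A search over $\mathcal O(\log^2N)$ pairs thus finds frequencies satisfying Theorem 4.4 with parameter $\min(\gamma,1)$. ∎

**Verification of Table 1.** For the last three rows, apply Theorem 4.4 with $\mu=1$ and with $\lambda_*$ equal to $N^{-1/(s-1)}$, $N^{-\gamma}$ and $1/\ln N$, respectively.

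For the upper bounds, freeze $g$ beyond $2$ and argue as in Corollary 4.5. Products with $K$ take time $\widetilde{\mathcal O}(m)$ in every row:

- Integer powers and PageRank need a constant number of diagonally dominant solves, each of which takes time $\widetilde{\mathcal O}(m)$ at inverse-polynomial accuracy [23].
- A fractional power is approximated to inverse-polynomial accuracy by a combination of $\mathcal O(\log^2N)$ shifted solves [27].
- The heat kernel needs a Taylor polynomial of degree $\mathcal O(\log N)$.

## Appendix B. Algorithm

**Algorithm 1: Softmax spectral attention.**

*Once per graph and filter:*

1. Build the network of Lemma A.1 and the tree of Lemma A.2.
2. Number the nodes in depth-first preorder and record the interval of each subtree.

*For each attention layer:*

3. Draw $\Sigma$ independently of the layer's queries, and set $R=\nabla^\top\Sigma^\top$.
4. Compute the embedding $KR$, then $A(KR)$.
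5. Decode each row into a step function using Lemma A.3.
6. Compute prefix sums of $\omega_jv_j$ and $\omega_j$, and return (3).

Since (2) holds for all queries simultaneously, the same tree can be reused across layers and throughout training.
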